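\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\proof}{\par\noindent{\bf Proof:}\ }
\newcommand{\qed}{\hfill $\Box$ \par\medskip}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Gap{\mathrm{Gap}}

\title{Fixed random utility shocks beat the subgradient rate\\ under gross substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-5ex}

\begin{abstract}
We show that the black-box rate $k^{-1/2}$ of large-scale nonsmooth convex
minimization can be beaten for functions with the substitutes property. Let each
partial derivative of such a function of $n$ variables vary by at most $L$, and
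let the convex feasible set have diameter at most $D\sqrt{n}$. We give a
randomized scheme whose expected error after $k$ exact subgradient queries is
$O\left(nLD\,(\ln k)^{1/3}k^{-2/3}\right)$, with an absolute constant. Without
the substitutes property, an error of order $nLD\,k^{-1/2}$ is unavoidable for
large $n$. The scheme draws a small number of random utility shocks, independent
of $n$, and keeps them fixed. As an economic application we obtain a
decentralized price adjustment with the new rate for gross substitutes markets
with a bounded number of potential buyers per good. It observes only aggregate
demand. Submodular set functions with marginal values in $[-1,1]$ are minimized
to expected error $\delta n$ with $O(n\delta^{-3/2}\sqrt{\ln(1/\delta)})$
evaluations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Subgradient schemes serve as models of economic adjustment because a subgradient
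is often something that agents can observe, such as an excess demand. Their
drawback is the slow rate $k^{-1/2}$, which cannot be improved for general convex
functions of many variables \cite{ny}. The functions arising from choice behavior
are, however, rather special. We start with the property that matters here.

\begin{definition}[Substitutes property]
\label{def:sub}
A convex function $f:\R^n\to\R$ has the substitutes property if
\begin{itemize}
\item[(S1)] $f(x\wedge y)+f(x\vee y)\leq f(x)+f(y)$ for all $x,y\in\R^n$;
\item[(S2)] $\la e,p\ra\leq\la e,q\ra$ whenever $x<y$, $p\in\partial f(x)$ and
$q\in\partial f(y)$.
\end{itemize}
A convex function has spread at most $L$ if $\|p-q\|_\infty\leq L$ for any two of
its subgradients $p$ and $q$, taken at any two points.
\end{definition}

Think of $f$ as an indirect utility and of its negative subgradients as demand.
Then (S1) says that a rise in one price does not lower the demand for other
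goods, and (S2) says that a rise in prices does not increase the total demand.
For smooth $f$ this means that the Hessian has nonpositive off-diagonal entries
and nonnegative row sums.

M\"uller, Nesterov and Shikhman \cite{mns} use random utility in two ways.
\begin{itemize}
\item[(a)] They note that the Hessian of the surplus function
$E(u)=\E\max_i\left(u^{(i)}+\epsilon^{(i)}\right)$ has the above sign pattern,
with zero row sums. From this they derive convexity parameters for the
prox-function $E^*$.
\item[(b)] They insert $E^*$ into the dual averaging scheme and obtain a
behavioral process which closes a duality gap at the rate $k^{-1/2}$.
\end{itemize}
In (b) the shocks supply an interpretation of the steps, while the rate is the
general one. This suggests a question. If the objective itself has the structure
from (a), can utility shocks make a process that sees only subgradients
\emph{faster} than $k^{-1/2}$, however many goods there are?

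In this paper we answer the question affirmatively for the problem
\begin{equation}
\tag{M}\label{eq:m}
f^*=\min_{x\in Q}f(x)
\end{equation}
under the following assumption.

\begin{assumption}
\label{ass:main}
The convex function $f:\R^n\to\R$ has the substitutes property and spread at most
$L>0$. The set $Q$ is nonempty, closed and convex, with Euclidean diameter at most
$D\sqrt{n}$, where $D>0$. We know $Q$, $L$ and $D$. The only access to $f$ is an
oracle returning $g(x)\in\partial f(x)$ at any $x\in\R^n$, where $g$ is a fixed
Borel selection.
\end{assumption}

The typical feasible set is the cube $[0,D]^n$, and $nLD$ is the scale of the
problem. Our main result, Theorem \ref{th:main} with Corollary \ref{cor:rate},
states that
\[
O\left(\delta^{-3/2}\sqrt{\ln(1/\delta)}\right)
\]
oracle calls suffice for an expected error of $\delta\cdot nLD$. This number does
not depend on $n$. For the same class without (S1) and (S2), every randomized
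method needs of order $\delta^{-2}$ calls when $n$ is large (Theorem
\ref{th:lower}). To our knowledge, $O(\delta^{-2})$ was also the best
dimension-free bound known under Assumption \ref{ass:main}. We do not determine
the optimal exponent of $1/\delta$; it lies between $1$ and $3/2$ (Remark
\ref{rem:limits}).

The proof rests on a fact about simulated surplus functions, established in
Section \ref{sec:sim}. Average $f$ over $N$ fixed random shocks. The result need
not be differentiable. Nevertheless, its sample subgradients satisfy a Lipschitz
inequality up to a remainder of order $1/N$ per coordinate, apart from a
logarithm, simultaneously at all points of $Q$. The number $N$ may be much smaller
than $n$. Section \ref{sec:da} turns this fact into a scheme and applies it to
submodular minimization. Section \ref{sec:ea} treats price adjustment in markets
with indivisible goods.

{\bf Notation.} The components of $x\in\R^n$ are $x^{(1)},\ldots,x^{(n)}$, and $e$
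is the vector of ones. The relations $x\leq y$ and $x<y$, the minimum
$x\wedge y$, the maximum $x\vee y$ and the positive part $x_+$ are understood
componentwise. In particular, $x<y$ means strict inequality in every component.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$
for the sum and maximum norms, and $\Pi_Q$ for the Euclidean projection onto $Q$.
The subdifferential of $f$ at $x$ is $\partial f(x)$. All constants in $O(\cdot)$
are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.

\section{Simulated surplus functions}
\label{sec:sim}

\subsection{Substitutes and utility shocks}
\label{ssec:ex}

We first list the main functions covered by Definition \ref{def:sub}. Note that
(S1) and (S2) are preserved by translations, by sums, and by adding linear
functions.

\begin{example}[Lov\'asz extensions]
\label{ex:lov}
\upshape
Let $F$ be a submodular function on the subsets of $V=\{1,\ldots,n\}$ with
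$F(\emptyset)=0$. Write $\{x\geq t\}$ for $\{i \mid x^{(i)}\geq t\}$. The Lov\'asz
extension of $F$ is
\[
f(x)=\int_0^\infty F(\{x\geq t\})\,dt
+\int_{-\infty}^0\big(F(\{x\geq t\})-F(V)\big)\,dt.
\]
By \cite{lovasz}, $f(x)$ is the maximum of $\la p,x\ra$ over all greedy vectors
$p$. Such a vector lists the marginal values of $F$ along an ordering of $V$, and
the maximum is attained by ordering the components of $x$ decreasingly. Hence a
subgradient costs $n$ evaluations of $F$.

The level sets of $x\wedge y$ and $x\vee y$ are intersections and unions of level
sets, which gives (S1). Every subgradient satisfies $\la e,p\ra=F(V)$, which gives
(S2). If all marginal values lie in $[-1,1]$, the spread is at most $2$. The
choice $F(S)=\min\{|S|,1\}$ yields $f(x)=\max_i x^{(i)}$, the function behind
discrete choice. \qed
\end{example}

\begin{example}[Gross substitutes]
\label{ex:gs}
\upshape
A convex function $f:\R^n\to\R$ is called L$^\natural$-convex \cite{murota} if
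\[
f\big((y-\alpha e)\vee x\big)+f\big(y\wedge(x+\alpha e)\big)\leq f(x)+f(y)
\quad\mbox{for all }x,y\in\R^n,\ \alpha\geq 0.
\]
The case $\alpha=0$ is (S1). For $x<y$, $p\in\partial f(x)$, $q\in\partial f(y)$
and small $\alpha>0$ we get
\[
\alpha\la e,p\ra\leq f(x+\alpha e)-f(x)\leq f(y)-f(y-\alpha e)\leq\alpha\la e,q\ra,
\]
which is (S2).

Let $U$ be a valuation on bundles of indivisible goods which satisfies the gross
substitutes condition of Kelso and Crawford \cite{kc}. Then $U$ is
M$^\natural$-concave \cite{fy}. By the conjugacy theorem of discrete convex
analysis \cite[Chapters 8 and 11]{murota}, its indirect utility
\[
f(\pi)=\max_S\Big(U(S)-\sum_{i\in S}\pi^{(i)}\Big)
\]
is L$^\natural$-convex. Its spread is at most $1$. \qed
\end{example}

Fix $\sigma>0$. Throughout, $\epsilon,\epsilon_1,\ldots,\epsilon_N$ are independent
shocks, uniformly distributed on $[0,\sigma]^n$. The analogue of the surplus
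function from \cite{mns} is $\E f(x+\epsilon)$. A subgradient oracle does not give
its gradient exactly. We therefore work with the \emph{simulated surplus function}
and its subgradient,
\[
\bar f(x)=\frac1N\sum_{j=1}^N f(x+\epsilon_j),\qquad
\bar g(x)=\frac1N\sum_{j=1}^N g(x+\epsilon_j).
\]
The shocks are drawn once and then kept, as is customary in simulation-based
estimation of choice models \cite{mcfadden}. The iterates of our scheme will
depend on them. For this reason we need bounds which hold at all points at once.

\subsection{Stability of subgradients}

\subsubsection{Comparison}

The first lemma is a standard piece of monotone comparative statics
\cite{topkis}. Statements of this kind are known in demand theory as inverse
isotonicity \cite{bgh}.

\begin{lemma}[Comparison principle]
\label{lem:comp}
Let the convex function $f$ satisfy (S1). Let $p\in\partial f(x)$,
$q\in\partial f(y)$ and $I\subseteq\{1,\ldots,n\}$ be such that
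\[
p^{(i)}<q^{(i)}\mbox{ for }i\in I,\qquad x^{(i)}\leq y^{(i)}\mbox{ for }i\notin I.
\]
Then $x\leq y$.
\end{lemma}

\proof The vector $u=(x-y)_+$ vanishes outside $I$. Since $x\wedge y=x-u$ and
$x\vee y=y+u$, property (S1) and the subgradient inequalities give
\[
0\geq f(x-u)-f(x)+f(y+u)-f(y)\geq\la q-p,u\ra.
\]
The last expression is positive unless $u=0$. \qed

\subsubsection{Exponential moments}

For $a\leq b$ in $\R^n$ we measure the largest total rise of the subgradient over
the shifted box, starting from its lower corner:
\[
R(a,b;\epsilon)=\max\left\{\|(q-p)_+\|_1\;\Big|\;a\leq x\leq b,\
p\in\partial f(a+\epsilon),\ q\in\partial f(x+\epsilon)\right\}.
\]
Triples $(x,p,q)$ as in this maximum are called admissible for $\epsilon$.

For a general convex function, all $n$ components of the subgradient may jump
together. Under (S1) this is exponentially unlikely in a small box. The rise then
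obeys the moment bound of a Poisson variable, although its components are
dependent.

\begin{theorem}[Poisson bound]
\label{th:poisson}
Let the convex function $f$ satisfy (S1) and have spread at most $L$. Then for all
$a\leq b$ we have
\[
\E\exp\left(\frac{R(a,b;\epsilon)}{L}\right)\leq
\exp\left(\frac{2\|b-a\|_1}{\sigma}\right).
\]
\end{theorem}

\proof After dividing $f$ by $L$ we may assume $L=1$. All subgradients then lie in
a product $C_1\times\cdots\times C_n$ of closed intervals of length one. We use
$\exp(t)\leq 1+2t$ for $t\in[0,1]$ and expand the resulting product:
\begin{equation}
\label{eq:expand}
\exp R(a,b;\epsilon)\leq\sum_{I\subseteq\{1,\ldots,n\}}2^{|I|}\,m_I(\epsilon),
\qquad
m_I(\epsilon)=\max\prod_{i\in I}\left(q^{(i)}-p^{(i)}\right)_+ .
\end{equation}
Here the maximum is over the admissible triples, and $m_\emptyset=1$.

Fix $I\neq\emptyset$. For $\lambda\in C_I=\prod_{i\in I}C_i$, let $\Omega(\lambda)$
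be the set of all $\epsilon$ that have an admissible triple with
\[
p^{(i)}<\lambda^{(i)}<q^{(i)}\quad\mbox{for all }i\in I.
\]
The graph of $\partial f$ is closed and the subgradients are bounded. Hence the
maxima above are attained and are upper semicontinuous in $\epsilon$. Moreover,
the set $\{(\epsilon,\lambda)\mid\epsilon\in\Omega(\lambda)\}$ is a projection of a
countable union of compact sets, so it is a Borel set. The product in
(\ref{eq:expand}) is the volume of the set of $\lambda$ with
$p^{(i)}<\lambda^{(i)}<q^{(i)}$ for $i\in I$. By Fubini's theorem,
\begin{equation}
\label{eq:layer}
\E\,m_I(\epsilon)\leq\int_{C_I}\P\big(\epsilon\in\Omega(\lambda)\big)\,d\lambda .
\end{equation}

Let $\epsilon,\epsilon'\in\Omega(\lambda)$ agree outside $I$, and let $(x,p,q)$ and
$(x',p',q')$ be corresponding triples. We apply Lemma \ref{lem:comp} to
\[
p\in\partial f(a+\epsilon)\quad\mbox{and}\quad q'\in\partial f(x'+\epsilon').
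\]
For $i\in I$ we have $p^{(i)}<\lambda^{(i)}<(q')^{(i)}$. Outside $I$ the shocks
agree and $a\leq x'$. The lemma therefore gives
\[
a+\epsilon\leq x'+\epsilon'\leq b+\epsilon'.
\]
The same holds with $\epsilon$ and $\epsilon'$ exchanged. Thus, once the components
outside $I$ are fixed, the section of $\Omega(\lambda)$ lies in a box with side
lengths $b^{(i)}-a^{(i)}$, $i\in I$. It follows that
\[
\P\big(\epsilon\in\Omega(\lambda)\big)\leq\prod_{i\in I}\frac{b^{(i)}-a^{(i)}}{\sigma}.
\]
Since $C_I$ has volume one, (\ref{eq:expand}) and (\ref{eq:layer}) yield
\[
\E\exp R(a,b;\epsilon)\leq\prod_{i=1}^n\left(1+2\,\frac{b^{(i)}-a^{(i)}}{\sigma}\right)
\leq\exp\left(\frac{2\|b-a\|_1}{\sigma}\right).
\]
\qed

For $|I|=1$ the argument is the familiar one behind the isolation lemma
\cite{mvv}. The comparison principle lets us apply it to all coordinates of $I$
simultaneously.

\subsubsection{A uniform bound}

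Theorem \ref{th:poisson} is strong enough to pay for a union bound over
exponentially many boxes.

\begin{theorem}[Uniform stability]
\label{th:unif}
Under Assumption \ref{ass:main} there is a random variable $\Gamma\geq0$,
determined by $\epsilon_1,\ldots,\epsilon_N$, such that
\begin{equation}
\label{eq:unif}
\frac1N\sum_{j=1}^N\left\|g(x+\epsilon_j)-g(y+\epsilon_j)\right\|_1\leq
L\left(\frac{8\|x-y\|_1}{\sigma}+\frac{\Gamma}{N}\right)
\quad\mbox{for all }x,y\in Q,
\end{equation}
and
\[
\E\,\Gamma\leq n\left(24+8\ln\left(\frac{2ND}{\sigma}+3\right)\right).
\]
\end{theorem}

\proof Again let $L=1$. Put $h=\sigma/N$ and fix $x_0\in Q$. Denote by
$\lceil x\rceil$ the smallest point of the grid $x_0+h\Z^n$ which is at least $x$.

Let $K$ be the number of points $\lceil x\rceil$ with $x\in Q$. Since
$\|x-x_0\|_1\leq nD$, the integer vectors $(\lceil x\rceil-x_0)/h$ have sum norm at
most $n(D/h+1)$. The unit cubes centered at them lie in the $\|\cdot\|_1$-ball of
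radius $n(D/h+3/2)$. Comparing volumes, we obtain
\begin{equation}
\label{eq:count}
K\leq\frac{n^n}{n!}\left(\frac{2D}{h}+3\right)^n,\qquad\mbox{so}\qquad
\ln K\leq n+n\ln\left(\frac{2ND}{\sigma}+3\right).
\end{equation}

To $x,y\in Q$ we attach the corners
\[
a=\big(\lceil x\rceil\wedge\lceil y\rceil\big)-he,\qquad
b=\lceil x\rceil\vee\lceil y\rceil .
\]
At most $K^2$ pairs $(a,b)$ arise in this way. They satisfy $a<x\leq b$,
$a<y\leq b$ and
\[
\|b-a\|_1\leq\|x-y\|_1+2nh.
\]
For each such pair, Theorem \ref{th:poisson} and the independence of the shocks
show that
\[
Y(a,b)=\sum_{j=1}^N R(a,b;\epsilon_j)-\frac{2N\|b-a\|_1}{\sigma}
\]
satisfies $\E\exp Y(a,b)\leq1$. Let $Y$ be the largest of these variables. By
Jensen's inequality,
\[
\E\,Y\leq\ln\E\exp Y\leq2\ln K.
\]

Due to (S2), the components of $g(x+\epsilon_j)-g(a+\epsilon_j)$ have a nonnegative
sum. The sum norm of this vector is therefore at most twice that of its positive
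part, hence at most $2R(a,b;\epsilon_j)$. The same is true with $y$ in place of
$x$. Consequently,
\[
\sum_{j=1}^N\left\|g(x+\epsilon_j)-g(y+\epsilon_j)\right\|_1
\leq4\sum_{j=1}^N R(a,b;\epsilon_j)
\leq\frac{8N\|x-y\|_1}{\sigma}+16n+4Y .
\]
We set $\Gamma=16n+4Y$. The case $x=y$ shows that $\Gamma\geq0$, and the bound on
its expectation follows from (\ref{eq:count}). \qed

\section{Dual averaging with fixed shocks}
\label{sec:da}

\subsection{The scheme}

The scheme runs $T$ cycles with $2N$ oracle calls each, so that it makes $k=2NT$
calls in total. We set
\[
\sigma=\frac DT,\qquad A_s=\frac{s(s+1)}{2},\qquad A=A_N .
\]
The numbers $\tau_t\in(0,1]$ are the usual coefficients of fast gradient methods:
\[
\tau_0=1,\qquad\frac{1-\tau_t}{\tau_t^2}=\frac1{\tau_{t-1}^2}.
\]
They satisfy $1/\tau_t\geq1/\tau_{t-1}+1/2$. With $\theta=\tau_{T-1}$ we thus have
\begin{equation}
\label{eq:tau}
\theta\leq\tau_t\ \mbox{ for }t<T,\qquad\theta\leq\frac2T,\qquad
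\sum_{t=0}^{T-1}\frac1{\tau_t}=\frac1{\theta^2}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\centerline{\bf Dual Averaging with Fixed Shocks for (M)}
\medskip
Draw $\epsilon_1,\ldots,\epsilon_N$ and choose $x_0=v_0\in Q$. For $t=0,\ldots,T-1$:
\begin{itemize}
\item[\bf 1.] Set $Q_t=(1-\tau_t)x_t+\tau_tQ$ and $z_t=(1-\tau_t)x_t+\tau_tv_t$.

Query and store $g(z_t+\epsilon_j)$ for $j=1,\ldots,N$. This gives $\bar g(z_t)$.
\item[\bf 2.] For $s=1,\ldots,N$ compute
\[
y_{t,s}=\Pi_{Q_t}\left(z_t-\frac\sigma L\Big(\bar g(z_t)
+\frac1{A_s}\sum_{r=1}^{s-1}r\,d_{t,r}\Big)\right),
\]
draw a new uniform index $j\in\{1,\ldots,N\}$, and set
\[
d_{t,s}=g(y_{t,s}+\epsilon_j)-g(z_t+\epsilon_j).
\]
\item[\bf 3.] Compute
\[
x_{t+1}=\frac1A\sum_{s=1}^Ns\,y_{t,s},\qquad
w_t=\Pi_{Q_t}\left(z_t-\frac\sigma L\Big(\bar g(z_t)
+\frac1{A}\sum_{r=1}^{N}r\,d_{t,r}\Big)\right),
\]
and define $v_{t+1}\in Q$ by $w_t=(1-\tau_t)x_t+\tau_tv_{t+1}$.
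\end{itemize}
\end{minipage}}
\end{center}

By induction, $Q_t\subseteq Q$, and all points $x_t$, $v_t$, $z_t$, $y_{t,s}$ lie in
$Q$. No function values are used.

The building blocks of the scheme are known. The outer loop is a fast gradient
method applied to a smoothing \cite{nes05,dbw}. The inner loop is dual averaging
\cite{nes09}, nested in the manner of gradient sliding \cite{lan}. The stored
subgradients act as control variates, as in variance reduction for smooth finite
sums \cite{jz,katyusha}. Our summands are not smooth, and Theorem \ref{th:unif}
takes the place of smoothness.

Besides $x_T$, the scheme returns a probability distribution $\mu$ on $\R^n$. It is
the distribution of
\[
\pi=y_{t,s}+\epsilon_j,
\]
where $(t,s)$ is chosen with probability $\theta^2s/(A\tau_t)$ and $j$ is chosen
uniformly and independently. These probabilities sum to one by (\ref{eq:tau}).
The affine function
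\[
\ell_\mu(u)=\E_{\pi\sim\mu}\big(f(\pi)+\la g(\pi),u-\pi\ra\big)
\]
is a minorant of $f$. As with accuracy certificates \cite{nor}, we obtain a
duality gap:
\[
\Gap=f(x_T)-\min_{u\in Q}\ell_\mu(u)\geq f(x_T)-f^*.
\]

\subsection{Convergence}

In the proofs of this subsection we assume $L=1$. This is no restriction, since
dividing $f$ and $g$ by $L$ leaves the iterates unchanged. We begin with a
deterministic estimate.

\begin{lemma}[One cycle]
\label{lem:cycle}
Let $L=1$. For every $t$ and every $y\in Q_t$ we have
\[
\begin{aligned}
\bar f(x_{t+1})+\frac{\|y-w_t\|^2-\|y-z_t\|^2}{2\sigma}
\leq{}&\sum_{s=1}^N\frac sA\Big(\bar f(y_{t,s})
+\la\bar g(z_t)+d_{t,s},\,y-y_{t,s}\ra\Big)\\
&+\frac1A\sum_{s=1}^N\left(\sigma\|d_{t,s}\|^2
-\frac{s\|y_{t,s}-z_t\|^2}{2\sigma}\right).
\end{aligned}
\]
\end{lemma}

\proof We omit the index $t$ from $z_t$, $w_t$, $y_{t,s}$ and $d_{t,s}$. Define
\[
\varphi_s(y)=\bar f(y_s)+\la\bar g(z)+d_s,y-y_s\ra+\frac{\|y-z\|^2}{2\sigma},
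\qquad\Phi_s=\sum_{r=1}^sr\varphi_r,\qquad\Phi_0=0,
\]
and let $\Phi_s^*$ be the minimum of $\Phi_s$ on $Q_t$. Up to a constant, the
function $\Phi_s(y)-s\la d_s,y-y_s\ra$ equals
\[
\Big\langle A_s\,\bar g(z)+\sum_{r=1}^{s-1}r\,d_r,\;y\Big\rangle
+\frac{A_s\|y-z\|^2}{2\sigma}.
\]
By Step 2, its minimizer on $Q_t$ is $y_s$. Strong convexity gives, for
$y\in Q_t$,
\[
\Phi_s(y)\geq\Phi_s(y_s)+s\la d_s,y-y_s\ra+\frac{A_s\|y-y_s\|^2}{2\sigma}
\geq\Phi_s(y_s)-\frac{\sigma s^2}{2A_s}\|d_s\|^2 .
\]
We have $s^2\leq2A_s$ and $\Phi_s(y_s)\geq\Phi_{s-1}^*+s\varphi_s(y_s)$. Summation
over $s$ yields
\[
\Phi_N^*\geq\sum_{s=1}^N\left(s\bar f(y_s)+\frac{s\|y_s-z\|^2}{2\sigma}
-\sigma\|d_s\|^2\right).
\]
By Step 3, the minimizer of $\Phi_N$ on $Q_t$ is $w$, so that
\[
\Phi_N(y)\geq\Phi_N^*+\frac{A\|y-w\|^2}{2\sigma}.
\]
Finally, $\sum_ss\bar f(y_s)\geq A\bar f(x_{t+1})$ by convexity. We combine these
three inequalities and divide by $A$. \qed

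\begin{theorem}[Convergence]
\label{th:main}
Under Assumption \ref{ass:main}, for all $N,T\geq1$ and $k=2NT$ we have
\[
\E f(x_T)-f^*\leq\E\,\Gap\leq
nLD\left(\frac5T+\frac{512\ln(k+3)}{N^2}\right).
\]
\end{theorem}

\proof Let $L=1$. We introduce affine minorants of $\bar f$, their average, and the
sampling errors:
\[
\ell_{t,s}(u)=\bar f(y_{t,s})+\la\bar g(y_{t,s}),u-y_{t,s}\ra,\qquad
\bar\ell=\theta^2\sum_{t,s}\frac{s}{A\tau_t}\,\ell_{t,s},
\]
\[
\zeta_{t,s}=\bar g(z_t)+d_{t,s}-\bar g(y_{t,s}).
\]
Let $\E_{t,s}$ be the conditional expectation given the shocks and all indices
drawn before step $(t,s)$. These data determine $x_t$, $z_t$, $y_{t,s}$ and
$\Gamma$. Since $\zeta_{t,s}=d_{t,s}-\E_{t,s}d_{t,s}$, we have
\begin{equation}
\label{eq:mart}
\E_{t,s}\zeta_{t,s}=0,\qquad\E_{t,s}\|\zeta_{t,s}\|^2\leq\E_{t,s}\|d_{t,s}\|^2 .
\end{equation}

\medskip\noindent\emph{Summing over the cycles.} For $u\in Q$ we apply Lemma
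\ref{lem:cycle} with $y=(1-\tau_t)x_t+\tau_tu$. Then
\[
y-z_t=\tau_t(u-v_t),\qquad y-w_t=\tau_t(u-v_{t+1}).
\]
Since $\ell_{t,s}(x_t)\leq\bar f(x_t)$, we also have
\[
\begin{aligned}
\bar f(y_{t,s})+\la\bar g(z_t)+d_{t,s},y-y_{t,s}\ra
={}&\ell_{t,s}(y)+\la\zeta_{t,s},y-y_{t,s}\ra\\
\leq{}&(1-\tau_t)\bar f(x_t)+\tau_t\ell_{t,s}(u)+\tau_t\la\zeta_{t,s},u-x_0\ra\\
&+\la\zeta_{t,s},(1-\tau_t)x_t+\tau_tx_0-y_{t,s}\ra .
\end{aligned}
\]
We divide the inequality of the lemma by $\tau_t^2$ and sum over $t$. The values
$\bar f(x_t)$ and the distances $\|u-v_t\|^2$ telescope, which leaves
\begin{equation}
\label{eq:tele}
\begin{aligned}
\frac{\bar f(x_T)-\bar\ell(u)}{\theta^2}\leq{}&
\frac{\|u-x_0\|^2}{2\sigma}+\la Z,u-x_0\ra+M\\
&+\sum_{t,s}\frac1{A\tau_t^2}\left(\sigma\|d_{t,s}\|^2
-\frac{s\|y_{t,s}-z_t\|^2}{2\sigma}\right).
\end{aligned}
\end{equation}
Here
\[
Z=\sum_{t,s}\frac{s\,\zeta_{t,s}}{A\tau_t},\qquad
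M=\sum_{t,s}\frac{s}{A\tau_t^2}\la\zeta_{t,s},(1-\tau_t)x_t+\tau_tx_0-y_{t,s}\ra
\]
do not depend on $u$. Both are sums of bounded martingale differences. From
(\ref{eq:mart}) and $s^2\leq2A$ we obtain
\[
\E M=0,\qquad
\E\|Z\|^2=\sum_{t,s}\frac{s^2\,\E\|\zeta_{t,s}\|^2}{A^2\tau_t^2}
\leq\sum_{t,s}\frac{2\,\E\|d_{t,s}\|^2}{A\tau_t^2}.
\]
In (\ref{eq:tele}) we now use
\[
\la Z,u-x_0\ra\leq\frac\sigma2\|Z\|^2+\frac{\|u-x_0\|^2}{2\sigma},\qquad
\|u-x_0\|^2\leq nD^2 .
\]
We first maximize over $u\in Q$ and then take expectations:
\begin{equation}
\label{eq:gapbar}
\E\Big(\bar f(x_T)-\min_Q\bar\ell\Big)\leq\frac{\theta^2nD^2}{\sigma}
+\sum_{t,s}\frac{\theta^2}{A\tau_t^2}\,
\E\left(2\sigma\|d_{t,s}\|^2-\frac{s\|y_{t,s}-z_t\|^2}{2\sigma}\right).
\end{equation}

\medskip\noindent\emph{Using the substitutes property.} Put
$\rho=\|y_{t,s}-z_t\|$. The spread is at most one, so
$\|d_{t,s}\|^2\leq\|d_{t,s}\|_1$. Inequality (\ref{eq:unif}) holds for all pairs of
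points in $Q$, in particular for those which depend on the shocks. It gives
\[
\E_{t,s}\|d_{t,s}\|^2\leq\frac{8\sqrt n\,\rho}{\sigma}+\frac\Gamma N .
\]
Hence,
\[
\E_{t,s}\left(2\sigma\|d_{t,s}\|^2-\frac{s\rho^2}{2\sigma}\right)
\leq16\sqrt n\,\rho-\frac{s\rho^2}{2\sigma}+\frac{2\sigma\Gamma}{N}
\leq\frac{128\,n\sigma}{s}+\frac{2\sigma\Gamma}{N}.
\]
We insert this into (\ref{eq:gapbar}). Recall (\ref{eq:tau}), and note that
$\sigma T=D$, $2ND/\sigma=k$ and $A\geq N^2/2$. With the bound on $\E\,\Gamma$ from
Theorem \ref{th:unif} we get
\begin{equation}
\label{eq:almost}
\begin{aligned}
\E\Big(\bar f(x_T)-\min_Q\bar\ell\Big)
&\leq\frac{4nD}{T}+\frac{2nD}{N^2}\Big(128(1+\ln N)+48+16\ln(k+3)\Big)\\
&\leq\frac{4nD}{T}+\frac{512\,nD\ln(k+3)}{N^2}.
\end{aligned}
\end{equation}
The last step uses $N\leq k$ and $\ln(k+3)>1.6$.

\medskip\noindent\emph{Removing the shocks.} Write $\pi=y_{t,s}+\epsilon_j$ as in
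the definition of $\mu$, and let $\E_\mu$ denote the average over $(t,s,j)$. Then
\[
\bar\ell(u)=\ell_\mu(u)+\E_\mu\la g(\pi),\epsilon_j\ra,\qquad
\bar f(x_T)\geq f(x_T)+\E_\mu\la g(x_T),\epsilon_j\ra .
\]
Moreover, $\la g(\pi)-g(x_T),\epsilon_j\ra\leq\|\epsilon_j\|_1\leq nD/T$. It follows
that
\[
\Gap\leq\bar f(x_T)-\min_Q\bar\ell+\frac{nD}{T},
\]
and (\ref{eq:almost}) completes the proof. \qed

The second term in Theorem \ref{th:main} decays like $N^{-2}$. The usual analysis
with $N$ fresh shocks per cycle gives $N^{-1}$ in its place, and this leads back to
the rate $k^{-1/2}$.

\begin{corollary}[Rate and complexity]
\label{cor:rate}
Under Assumption \ref{ass:main}, with a budget of $k\geq2$ oracle calls the scheme
achieves
\[
\E\,\Gap=O\left(nLD\,\frac{(\ln k)^{1/3}}{k^{2/3}}\right).
\]
For $\delta\in(0,1/2]$ it achieves $\E\,\Gap\leq\delta\cdot nLD$ with
$O\big(\delta^{-3/2}\sqrt{\ln(1/\delta)}\big)$ oracle calls.
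\end{corollary}

\proof For large $k$ take $N=\lceil(k\ln k)^{1/3}\rceil$ and
$T=\lfloor k/(2N)\rfloor$ in Theorem \ref{th:main}. For bounded $k$ take $N=T=1$.
For the second claim take $T=\lceil10/\delta\rceil$ and
$N=\lceil C\sqrt{\ln(1/\delta)/\delta}\,\rceil$, with a sufficiently large absolute
constant $C$. \qed

\begin{corollary}[Submodular minimization]
\label{cor:sfm}
Let $F$ be a submodular function on the subsets of $\{1,\ldots,n\}$ with marginal
values in $[-1,1]$, and let $\delta\in(0,1/2]$. A random set $S$ with
\[
\E F(S)\leq\min F+\delta n
\]
can be found with $O\big(\delta^{-3/2}\sqrt{\ln(1/\delta)}\big)$ greedy vectors,
and hence with $O\big(n\delta^{-3/2}\sqrt{\ln(1/\delta)}\big)$ evaluations of $F$.
\end{corollary}

\proof Subtract $F(\emptyset)$ from $F$. Apply Corollary \ref{cor:rate} to the
Lov\'asz extension $f$ from Example \ref{ex:lov}, with $Q=[0,1]^n$, $D=1$, $L=2$
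and accuracy $\delta/2$. For $x\in Q$ and $t$ uniform on $[0,1]$, the set
$\{x\geq t\}$ has expected value $f(x)$. In particular $f^*=\min F$, and we may
return $S=\{x_T\geq t\}$. \qed

\subsection{The role of the substitutes property}

Bounded spread is a stronger requirement than a bound on the Euclidean Lipschitz
constant. We check that it does not by itself explain the gain. The proof adapts a
construction of Nemirovski \cite{nem94} to our normalization.

\begin{theorem}[No gain without substitutes]
\label{th:lower}
Let $k\geq1$, let $n$ be sufficiently large depending on $k$, and let
$Q=[-1,1]^n$, $D=2$, $L=4$. Consider any randomized method which makes $k$ queries
for the value and the least-norm subgradient, and then returns a point of $Q$.
There is a convex function of spread at most $L$ on which its expected error is at
least
\[
\frac{nLD}{16\sqrt{k+1}}.
\]
\end{theorem}

\proof Put $m=k+1$ and $\gamma=1/(100\,m^{3/2})$. Let $\xi_1,\ldots,\xi_m$ be
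independent and uniform in $\{-1,1\}^n$. Define
\[
h_j(x)=\sum_{i=1}^n\max\left\{\xi_j^{(i)}x^{(i)},\,2|x^{(i)}|-3\right\},\qquad
f_t=\max_{j\leq t}\,(h_j-3j\gamma n),\qquad f=f_m .
\]
The function $f$ is convex and has spread at most $4$. We may write
\[
h_j(x)=\kappa(x)+\la\xi_j,\psi(x)\ra,\qquad\|\psi(x)\|_\infty\leq1,
\]
with $\kappa$ and $\psi$ not random. On $Q$ we have $\kappa=0$ and $\psi(x)=x$.

By averaging, it suffices to treat deterministic methods on this random function.
Let $x_1,\ldots,x_k$ be the queries and $x_m$ the output when, for each $t$, the
$t$-th query is answered according to $f_t$. Then $x_t$ depends only on
$\xi_1,\ldots,\xi_{t-1}$. By Hoeffding's inequality, with probability tending to
one as $n\to\infty$, uniformly over all methods,
\[
|\la\xi_j,\psi(x_t)\ra|\leq\gamma n\quad\mbox{for all }j\geq t.
\]
On this event $h_j(x_t)-3j\gamma n<h_t(x_t)-3t\gamma n$ for $j>t$. So $f=f_t$ near
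$x_t$, and the method produces the same points when it is run on $f$. Its output
satisfies $f(x_m)\geq-4m\gamma n$.

Now let $\bar x=-\mathrm{sign}(\xi_1+\cdots+\xi_m)\in Q$. A sum $\Sigma$ of $m$
independent signs satisfies
$\E|\Sigma|\geq(\E\Sigma^2)^{3/2}/(\E\Sigma^4)^{1/2}\geq\sqrt{m/3}$. By symmetry,
$\E\la\xi_j,\bar x\ra\leq-n/\sqrt{3m}$ for each $j$. Hoeffding's inequality gives
$f(\bar x)\leq-n/\sqrt{3m}+\gamma n$ with probability tending to one.

On both events the error is at least $0.52\,n/\sqrt m$. It is always nonnegative.
For large $n$ its expectation is therefore at least
$n/(2\sqrt m)=nLD/(16\sqrt m)$. \qed

We close this section by comparing our bounds with earlier ones.

\begin{remark}[Earlier upper bounds]
\upshape
Smoothing in the sense of \cite{nes05} gives the rate $1/k$, but it needs an
explicit representation of $f$ or a regularized oracle. Randomized smoothing
\cite{dbw} needs only subgradients. It reduces the number of parallel rounds, while
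the total number of queries remains at least of order $\delta^{-2}$. The same holds
for the parallel submodular minimization method of \cite{cgjs}. Cutting plane
methods need $\tilde O(n)$ subgradients \cite{lsw}, so our bound is of interest
when $\delta^{-3/2}$ is smaller than $n$.

For submodular $F$ with values in $[-B,B]$, Axelrod, Liu and Sidford \cite{als}
reach the error $\eta$ with $\tilde O(nB^2/\eta^2)$ evaluations. On the class in
Corollary \ref{cor:sfm}, where $B$ can be of order $n$, this is
$\tilde O(n\delta^{-2})$. Our corollary lowers the exponent on this class. It does
not improve their bound for all functions of bounded range. \qed
\end{remark}

\begin{remark}[Limits of improvement]
\label{rem:limits}
\upshape
Chakrabarty, Chen and Khanna \cite{cck} construct submodular functions with
marginal values in $\{-1,0,1\}$ for which the error $\delta n$ requires about
$1/\delta$ rounds of polynomially many evaluations. Here $\delta$ is about
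$n^{-1/3}$, and both statements hold up to logarithmic factors. A greedy vector
takes one such round. Hence the exponent $3/2$ in Corollary \ref{cor:rate} cannot
be lowered below $1$. Its exact optimal value remains open. \qed
\end{remark}

\section{Economic application}
\label{sec:ea}

The consumption problem studied in \cite{mns} does not have the substitutes
property in general. We turn instead to the classical setting where the property
does hold.

\subsection{Markets with gross substitutes}

There are $n$ indivisible goods with supply $c\in\Z^n_+$, and finitely many buyers.
Buyer $\beta$ is interested in the goods from a set $I_\beta$ and takes at most one
unit of each. Her valuation $U_\beta$ is defined on the subsets of $I_\beta$.

\begin{assumption}
\label{ass:market}
Every valuation satisfies the gross substitutes condition, and its marginal values
$U_\beta(S\cup\{i\})-U_\beta(S)$ are at most one. Every good belongs to at most $L$
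of the sets $I_\beta$.
\end{assumption}

There is no bound on the number of buyers or on the size of their bundles. Let
$e_S$ be the indicator vector of a bundle $S$. The welfare problem is
\[
\mbox{P:}\qquad W^*=\max\Big\{\sum_\beta U_\beta(S_\beta)\;\Big|\;
S_\beta\subseteq I_\beta,\ \sum_\beta e_{S_\beta}\leq c\Big\}.
\]
Its dual asks for prices which minimize the total revenue of sellers and buyers:
\[
\mbox{D:}\qquad f^*=\min_{\pi\geq0}f(\pi),\qquad
f(\pi)=\la c,\pi\ra+\sum_\beta\max_{S\subseteq I_\beta}
\big(U_\beta(S)-\la\pi,e_S\ra\big).
\]
We will only need the weak duality $W^*\leq f^*$.

At prices $\pi$ each buyer picks an optimal bundle $S_\beta(\pi)$, breaking ties by
a fixed order on bundles. The aggregate demand and the resulting welfare are
\[
X(\pi)=\sum_\beta e_{S_\beta(\pi)},\qquad
W(\pi)=\sum_\beta U_\beta\big(S_\beta(\pi)\big).
\]
The excess supply $g(\pi)=c-X(\pi)$ is a subgradient of $f$. By Example
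\ref{ex:gs} and Assumption \ref{ass:market}, $f$ has the substitutes property and
spread at most $L$.

A good priced at one or more can be dropped from any bundle without loss. Hence
$f(\pi\wedge e)\leq f(\pi)$, and (D) has a solution $\pi^*\in[0,1]^n$. We run the
scheme on the larger cube $Q=[0,2]^n$, with $D=2$.

\subsection{Pricing cycle}

Projections onto a cube act componentwise, so the scheme splits among the sellers.
At the outset, the seller of good $i$ draws a private list of small surcharges
$\epsilon_1^{(i)},\ldots,\epsilon_N^{(i)}$. For the buyers, the $j$-th surcharges
act as an additive shock to the utility of each good. One cycle proceeds as
follows.

\begin{itemize}
\item[\bf 1.] Each seller fixes a reference price $z_t^{(i)}$. She posts it with
each of her $N$ surcharges in turn and records her excess supply.
\item[\bf 2.] In each of the next $N$ periods a public signal selects an index $j$.
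The seller posts a trial price $y_{t,s}^{(i)}$ together with her $j$-th surcharge.
She compares her excess supply with the one recorded for the same $j$. Her next
trial price reacts to the mean recorded excess supply and to the accumulated
differences.
\item[\bf 3.] She averages the trial prices and forms the next reference price by
extrapolation.
\end{itemize}

Each seller observes only the demand for her own good, and the buyers simply
maximize their utility at the posted prices. At the end, $\mu$ is a lottery over
price vectors. We write
\[
X_\mu=\E_{\pi\sim\mu}X(\pi),\qquad W_\mu=\E_{\pi\sim\mu}W(\pi)
\]
for its mean demand and its mean welfare. The supply constraint is controlled below
for the mean demand, not for each draw of the lottery.

\begin{theorem}[Pricing cycle]
\label{th:market}
Under Assumption \ref{ass:market}, after $k=2NT$ observations of the aggregate
demand, each of the three quantities
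\[
f(x_T)-f^*,\qquad W^*-W_\mu,\qquad\left\|(X_\mu-c)_+\right\|_1
\]
has expectation at most
\[
2nL\left(\frac5T+\frac{512\ln(k+3)}{N^2}\right).
\]
With $N$ and $T$ as in Corollary \ref{cor:rate}, the error per good is
$O\left(L(\ln k)^{1/3}k^{-2/3}\right)$.
\end{theorem}

\proof We have $f(\pi)=W(\pi)+\la c-X(\pi),\pi\ra$, and therefore
\[
\ell_\mu(u)=W_\mu+\la c-X_\mu,u\ra.
\]
Put $\nu=\|(X_\mu-c)_+\|_1$. Minimizing $\ell_\mu$ over $[0,2]^n$ gives
\[
\Gap=f(x_T)-W_\mu+2\nu .
\]
Since $f(x_T)\geq W^*$, we obtain $W^*-W_\mu\leq\Gap$. Further,
$\pi^*\in[0,1]^n$ implies
\[
f^*\geq\ell_\mu(\pi^*)\geq W_\mu-\nu .
\]
Hence $\Gap\geq\big(f(x_T)-f^*\big)+\nu$, where both terms are nonnegative. All
three quantities are thus bounded by $\Gap$, and Theorem \ref{th:main} with $D=2$
applies. \qed

\begin{remark}[Other price adjustments]
\upshape
The subgradient analysis of t\^atonnement gives the error $O(Lk^{-1/2})$ per good
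in this market. Paes Leme and Wong \cite{plw} compute exact equilibrium prices from
aggregate demand by a centralized cutting plane method, whose number of queries
grows about linearly with $n$. Accelerated price adjustment for linear and
quasi-linear Fisher markets is obtained in \cite{cjs} from an explicit smoothing of
the objective. Theorem \ref{th:market} uses only the buyers' exact, discontinuous
demand, and its bound per good does not depend on the number of goods. \qed
\end{remark}

\begin{thebibliography}{99}

\bibitem{katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of
stochastic gradient methods. \emph{Proc. STOC}, 2017.

\bibitem{als} B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate
discrete and continuous submodular function minimization. \emph{Proc. SODA}, 2020.
arXiv:1909.00171.

\bibitem{bgh} S. Berry, A. Gandhi, and P. Haile. Connected substitutes and
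invertibility of demand. \emph{Econometrica} 81, 2013.

\bibitem{cck} D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on
the number of rounds for parallel submodular function minimization and matroid
intersection. arXiv:2111.07474, 2021.

\bibitem{cgjs} D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel
submodular function minimization. arXiv:2309.04643, 2023.

\bibitem{cjs} H. Chen, C. Jiang, and A. M.-C. So. Accelerated price adjustment for
Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759,
2025.

\bibitem{dbw} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized
smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.

\bibitem{fy} S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross
substitutes condition. \emph{Math. Oper. Res.} 28, 2003.

\bibitem{jz} R. Johnson and T. Zhang. Accelerating stochastic gradient descent
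using predictive variance reduction. \emph{Proc. NIPS}, 2013.

\bibitem{kc} A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and
gross substitutes. \emph{Econometrica} 50, 1982.

\bibitem{lan} G. Lan. Gradient sliding for composite optimization.
\emph{Math. Program.} 159, 2016.

\bibitem{lsw} Y. T. Lee, A. Sidford, and S. C.-w. Wong. A faster cutting plane
method and its implications for combinatorial and convex optimization.
\emph{Proc. FOCS}, 2015.

\bibitem{lovasz} L. Lov\'asz. Submodular functions and convexity. In
\emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{mcfadden} D. McFadden. A method of simulated moments for estimation of
discrete response models without numerical integration. \emph{Econometrica} 57,
1989.

\bibitem{mns} D. M\"uller, Yu. Nesterov, and V. Shikhman. Discrete choice
prox-functions on the simplex. arXiv:1909.05591, 2019.

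\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy
as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{nem94} A. Nemirovski. On parallel complexity of nonsmooth convex
optimization. \emph{J. Complexity} 10, 1994.

\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for
computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.

\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{nes05} Yu. Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.} 103, 2005.

\bibitem{nes09} Yu. Nesterov. Primal-dual subgradient methods for convex problems.
\emph{Math. Program.} 120, 2009.

\bibitem{plw} R. Paes Leme and S. C.-w. Wong. Computing Walrasian equilibria: fast
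algorithms and structural properties. arXiv:1511.04032, 2015.

\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice.
\emph{Oper. Res.} 26, 1978.

\end{thebibliography}

\end{document}
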